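# Output Embeddings of Near-Optimal Dimension for Label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares surrogates reduce the ranking of $K$ labels to a vector regression followed by a pre-image step. The consistent embeddings of Korba, Garcia and d'Alché-Buc (2018) have dimension of order $K^2$, and for Kendall's $\tau$ their pre-image problem is NP-hard. We determine the dimension needed to reach $(1+\varepsilon)$ times the Bayes risk. For both the Kendall and the Hamming loss, it is $\min\{K^2,K/\varepsilon^2\}$ up to powers of $\log K$. Our embeddings satisfy a comparison inequality for every distribution, and are decoded in polynomial time for each fixed $\varepsilon$. The lower bound holds for every embedding and every decoder.

## 1. Introduction

In label ranking, a predictor receives an instance and returns an ordering of $K$ labels. The labels may be the objects present in an image, the emotions conveyed by a text, or candidate algorithms for a dataset.

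Korba et al. (2018) treat this task as structured prediction. They embed rankings in a Euclidean space, regress the embedded output on the input, and decode the result. Their Theorem 1 bounds the excess ranking risk by the square root of the excess regression risk. It leaves a choice between two unsatisfactory options. The Kemeny and Hamming embeddings are consistent but use order $K^2$ coordinates, and the first is NP-hard to decode. The Lehmer code uses $K$ coordinates, but its guarantee concerns a loss defined by the code itself and contains an approximation term. We describe the whole trade-off between dimension and risk.

We make three contributions: (1) we prove a comparison inequality in dimension $\widetilde O(K/\varepsilon^2)$ whose approximation term is $\varepsilon$ times the Bayes risk, (2) we attain it with polynomial-time decoders, and (3) we prove that this dimension is optimal in both $K$ and $\varepsilon$, up to logarithms. The main new arguments are the Kendall decoder and the lower bound.

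Section 2 gives notation and earlier work, and section 3 sets up the learning problem. Section 4 constructs the embeddings and section 5 states their guarantees. The proofs are in the Supplementary material, section 7.

## 2. Preliminaries

### 2.1 Mathematical background and notations

A ranking of $K\ge2$ items is a permutation $\sigma\in\mathfrak S_K$, where $\sigma(i)$ is the rank of item $i$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The rank of a function of two arguments is its rank as a matrix. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 2.2 Related work

The comparison inequality of Ciliberto et al. (2016) underlies the theorem of Korba et al. Its constants and rates were refined by Nowak-Vila et al. (2019) and Cabannes et al. (2021), using exact factorizations of the loss. Ramaswamy and Agarwal (2016) bound from below the dimension of exactly consistent convex surrogates, including a quadratic bound for pairwise disagreement. Those bounds do not address a fixed positive tolerance.

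Compressing outputs by random projection goes back to Hsu et al. (2009). Zhang and Scott (2025) analyze nearly orthogonal label vectors in multiclass classification, and our Hamming embedding applies that construction to each item. Brogat-Motte et al. (2020) and El Ahmad et al. (2023) compress outputs in a data-dependent way. Closest in spirit is Zhang (2026), who obtains low-dimensional, approximately consistent surrogates for the Jaccard loss and leaves efficient decoding and matching lower bounds open. We answer the corresponding two questions for rankings.

In rank aggregation, sorting the $K$ mean ranks gives a 5-approximation (Coppersmith et al., 2006). Given all pairwise frequencies, there is a polynomial-time approximation scheme (Kenyon-Mathieu and Schudy, 2007), which we use as a subroutine. Chakrabarti et al. (2020) obtain a $(1+\varepsilon)$-approximation from a random sketch of size $\widetilde O(K/\varepsilon^2)$. Their guarantee is for one fixed input, and their decoding takes exponential time. Here one embedding must serve all conditional distributions and tolerate regression errors.

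Our lower bound is a bound on approximate rank, for which see Alon et al. (2013). It combines Pisier's argument for the $K$-convexity constant (Pisier, 1989, Chapter 2) with the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993).

## 3. Structured prediction for label ranking

### 3.1 Learning problem

Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\mathfrak S_K$. For a loss $\Delta$, a predictor $s$ has risk $\mathcal E(s)=\mathbb E\,\Delta(s(X),Y)$, and $\mathcal E^*$ is the minimal risk. Given an embedding $\psi:\mathfrak S_K\to\mathbb R^m$, the surrogate method has two steps.

- Step 1: learn $g:\mathcal X\to\mathbb R^m$ with small surrogate risk $\mathcal R(g)=\mathbb E\|g(X)-\psi(Y)\|^2$.
- Step 2: predict $d\circ g$, where $d:\mathbb R^m\to\mathfrak S_K$ is a decoder.

The surrogate risk is minimized by $g^*(x)=\mathbb E[\psi(Y)\mid X=x]$. Its excess is
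$$\mathcal D(g)=\mathcal R(g)-\mathcal R(g^*)=\mathbb E\|g(X)-g^*(X)\|^2 .$$

### 3.2 Losses for ranking

Kendall's distance $\Delta_\tau(\sigma,\sigma')$ is the number of pairs that $\sigma$ and $\sigma'$ order differently. The Hamming distance $\Delta_H(\sigma,\sigma')$ is the number of items to which they give different ranks. The largest value $\Delta_{\max}$ is $K(K-1)/2$ for the first and $K$ for the second.

To fix the scale of $\mathcal D(g)$, we say that $\psi$ has *distortion* $\eta$ if
$$(1-\eta)\Delta(\sigma,\sigma')\le\|\psi(\sigma)-\psi(\sigma')\|^2\le(1+\eta)\Delta(\sigma,\sigma')\quad\text{for all }\sigma,\sigma'.$$

## 4. Output embeddings for rankings

### 4.1 The compressed Kemeny embedding

Identify $\mathcal F=\mathbb R^{K(K-1)/2}$ with the skew-symmetric $K\times K$ matrices, counting each pair once in the inner product. The rescaled Kemeny embedding
$$\phi(\sigma)_{ij}=\tfrac12\operatorname{sign}(\sigma(j)-\sigma(i))$$
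has distortion $0$. For $\nu$ in the cube $\mathcal Q=\{\nu\in\mathcal F:|\nu_{ij}|\le\frac12\}$, put
$$L_\nu(\sigma)=\sum_{i<j}|\nu_{ij}-\phi(\sigma)_{ij}|=\tfrac12\Delta_{\max}-2\langle\nu,\phi(\sigma)\rangle. \tag{1}$$
If $\nu=\mathbb E\phi(Y)$, then $L_\nu(\sigma)=\mathbb E\Delta_\tau(\sigma,Y)$.

Set $t=c_0\varepsilon$ for a small absolute constant $c_0$, and
$$\ell=\lceil\log_2K\rceil,\qquad \Lambda=\sqrt{2\ell^3},\qquad \eta=\frac{t}{4\Lambda},\qquad m=\lceil C\eta^{-2}K\log K\rceil .$$
Draw $A:\mathcal F\to\mathbb R^m$ once, with independent uniform entries $\pm m^{-1/2}$, and define $\psi_\tau=A\phi$. If $m\ge\dim\mathcal F$, take the identity for $A$ instead.

The decoder uses a norm adapted to a current guess $\sigma$. List the items in the order $\sigma$ and halve the list recursively. Each of the $K-1$ internal nodes $I$ splits into a first half $I^-$ and a second half $I^+$. The blocks $I^-\times I^+$ partition the pairs. Writing $z_I$ for the corresponding block of $z\in\mathcal F$, define
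$$\|z\|_\sigma^2=\sum_I\|z_I\|_{op}^2 .$$

To decode $h\in\mathbb R^m$, start from the identity permutation and repeat the following $\lceil\log_2(K^2/t)\rceil$ times.

1. Minimize over $(\nu,e)\in\mathcal Q\times\mathbb R^m$, to additive accuracy $t^2$, the convex function
$$J(\nu,e)=t^2L_\nu(\sigma)+\|e\|^2+\Lambda^2\|w(\nu,e)\|_\sigma^2,\tag{2}$$
where $w(\nu,e)=\nu-\phi(\sigma)-A^\top(h-e-A\phi(\sigma))$.
2. Replace $\sigma$ by a ranking $\sigma^+$ with $L_\nu(\sigma^+)\le(1+t^2)\min L_\nu$.

Here $\nu$ estimates the mean Kemeny vector and $e$ estimates the regression error. Back-projecting the residual is borrowed from iterative compressed sensing (Blumensath and Davies, 2009).

### 4.2 The compressed Hamming embedding

Choose unit vectors $w_1,\dots,w_K$ with $|\langle w_a,w_b\rangle|\le\varepsilon/3$ for $a\ne b$. Normalized random sign vectors achieve this in dimension $O(\varepsilon^{-2}\log K)$, and an orthonormal basis achieves it in dimension $K$. Use the smaller of the two and set
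$$\psi_H(\sigma)=2^{-1/2}(w_{\sigma(1)},\dots,w_{\sigma(K)}).$$
Squared distances equal $\sum_i(1-\langle w_{\sigma(i)},w_{\sigma'(i)}\rangle)$, so the distortion is $\varepsilon/3$. We decode to the nearest embedded ranking. Since $\|\psi_H\|$ is constant, this is an assignment problem.

## 5. Computational and theoretical analysis

### 5.1 Theoretical guarantees

**Theorem 1** *Let $\Delta\in\{\Delta_\tau,\Delta_H\}$ and $0<\varepsilon\le1$. There are an embedding $\psi:\mathfrak S_K\to\mathbb R^m$ of distortion $\varepsilon/3$ and a decoder $d$ such that, for every $P$ and every $g$ with $\mathcal R(g)<\infty$,*
$$\mathcal E(d\circ g)-\mathcal E^*\le\varepsilon\,\mathcal E^*+C\sqrt{\mathcal E^*\,\mathcal D(g)}+C\,\mathcal D(g).\tag{3}$$

*(i) For $\Delta_\tau$, we have $m\le C\min\{K^2,\varepsilon^{-2}K\log^4K\}$, and $d$ runs in deterministic polynomial time for each fixed $\varepsilon$. If decoding time is unrestricted, $\log^4K$ can be replaced by $\log K$.*

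*(ii) For $\Delta_H$, we have $m\le C\min\{K^2,\varepsilon^{-2}K\log K\}$, and $d$ takes $O(K^3)$ operations.*

All risks are at most $\Delta_{\max}$, so (3) implies
$$\mathcal E(d\circ g)-\mathcal E^*\le\varepsilon\mathcal E^*+C\sqrt{\Delta_{\max}}\sqrt{\mathcal R(g)-\mathcal R(g^*)}.$$
Up to a numerical constant, the last term is the bound in Theorem 1(i) of Korba et al. The estimation terms in (3) are smaller when $\mathcal E^*$ and $\mathcal D(g)$ are small compared with $\Delta_{\max}$. When $\mathcal E^*=0$, the method is consistent and the bound is linear in $\mathcal D(g)$.

In general, an approximation term cannot be avoided in low dimension.

**Theorem 2** *Let $b=2$ for $\Delta_\tau$ and $b=4$ for $\Delta_H$, and let $1\le m\le K^2/640$. For every map $\psi:\mathfrak S_K\to\mathbb R^m$ and every decoder $d$, some distribution $P$ satisfies*
$$\mathcal E(d\circ g^*)-\mathcal E^*\ \ge\ c\,\Delta_{\max}\,\max\left\{\frac K{K+m},\ \frac1{\log^bK}\sqrt{\frac K{K+m}}\right\}.$$

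Nothing is assumed about $\psi$. In particular, it need not be a linear image of the Kemeny or Hamming embedding.

**Corollary 3** *There is an absolute $\varepsilon_0>0$ such that, for both losses and $0<\varepsilon\le\varepsilon_0$, the least dimension $m^*$ in which (3) can hold satisfies*
$$c\min\Big\{K^2,\frac K{\varepsilon^2\log^{2b}K}\Big\}\le m^*\le C\min\Big\{K^2,\frac{K\log K}{\varepsilon^2}\Big\}.$$

Indeed, at $g=g^*$ the right side of (3) is at most $\varepsilon\Delta_{\max}$. If $m\le K^2/640$, the first term in Theorem 2 forces $m\ge K$, and the second then gives the lower bound. The upper bound is Theorem 1.

**Remark 4** Rounding is the nearest-point decoder of the Lehmer code. The elementary Lemma 5 below, with $\eta=0$, therefore gives $\sqrt{\mathcal E(d\circ g)}\le\sqrt{\mathcal E^*}+2\sqrt{\mathcal D(g)}$ for all three embeddings of Korba et al., each under its own squared-distance loss. So the approximation term in their assertion (ii) is zero for the Lehmer loss. Under the Kendall or Hamming loss, however, Theorem 2 shows that every embedding with $O(K)$ coordinates has worst-case approximation error $\Omega(\Delta_{\max})$.

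### 5.2 Algorithmic complexity

Problem (2) is a semidefinite program, which the ellipsoid method solves to the required accuracy in polynomial time. Minimizing $L_\nu$ is the feedback arc set problem with nonnegative weights $\frac12\pm\nu_{ij}$, which sum to one on each pair. For such weights and any fixed $t>0$, Kenyon-Mathieu and Schudy (2007) give a deterministic polynomial-time $(1+t^2)$-approximation. The degree of the polynomial depends on $t$, and we make no claim of practical speed.

| Loss | Embedding | Dimension | Step 2 | Approximation term |
|---|---|---|---|---|
| $\Delta_\tau$ | Kemeny | $K(K-1)/2$ | NP-hard | $0$ |
| $\Delta_\tau$ | $\psi_\tau$ | $O(\varepsilon^{-2}K\log^4K)$ | polynomial for fixed $\varepsilon$ | $\varepsilon\mathcal E^*$ |
| $\Delta_H$ | Hamming | $K^2$ | $O(K^3)$ | $0$ |
| $\Delta_H$ | $\psi_H$ | $O(\varepsilon^{-2}K\log K)$ | $O(K^3)$ | $\varepsilon\mathcal E^*$ |

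Table 1: Original and compressed embeddings.

## 6. Conclusion

Up to logarithms, $\min\{K^2,K/\varepsilon^2\}$ regression outputs are necessary and sufficient to approach the Bayes risk within a factor $1+\varepsilon$. Polynomial-time decoding costs only further logarithms. The exact logarithmic factors remain open. Our lower bound concerns methods that decode the conditional mean of an embedding fixed in advance, and we do not know whether other convex surrogates can do better.

## 7. Supplementary material

For a distribution $p$ on $\mathfrak S_K$ and a function $f$, write $f(p)=\mathbb E_{Y\sim p}f(Y)$. Put $L(\sigma)=\mathbb E_{Y\sim p}\Delta(\sigma,Y)$, let $\sigma^*$ minimize $L$, and set $L^*=L(\sigma^*)$. We call $L(\sigma)-L^*$ the *regret* of $\sigma$ under $p$.

### 7.1 Proof of Theorem 1

It suffices to prove, for all $p$ and $h$, that
$$L(d(h))-L^*\le\varepsilon L^*+C\delta\sqrt{L^*}+C\delta^2,\qquad\delta=\|h-\psi(p)\|.\tag{4}$$
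Conditioning on $X$, integrating and applying Cauchy–Schwarz then gives (3).

**Lemma 5** *If $\psi$ has distortion $\eta<1$ and $d$ is a nearest-point decoder, then*
$$\sqrt{(1-\eta)L(d(h))}\le\sqrt{(1+\eta)L^*}+2\delta.$$

*Proof.* We have $\mathbb E\|\psi(\sigma)-\psi(Y)\|^2=\|\psi(\sigma)-\psi(p)\|^2+V$, with $V\ge0$ independent of $\sigma$. The triangle inequality gives $\|\psi(d(h))-\psi(p)\|\le\|\psi(\sigma^*)-\psi(p)\|+2\delta$. Finally, $s\mapsto\sqrt{s^2+V}$ is increasing and 1-Lipschitz on $[0,\infty)$. ∎

*Proof of Assertion (ii).* Take $\eta=\varepsilon/3$ in Lemma 5 and square, using $(1+\eta)/(1-\eta)\le1+\varepsilon$. The Hungarian algorithm decodes in $O(K^3)$ operations. ∎

For Kendall's loss we use the Johnson–Lindenstrauss lemma in the following form (Achlioptas, 2003). If $\mathcal V$ is a finite set of at least two unit vectors and $m\ge C\eta^{-2}\log\#\mathcal V$, then with probability at least $1/2$ the sign matrix $A$ satisfies
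$$|\langle Av,Av'\rangle-\langle v,v'\rangle|\le\eta\quad\text{for all }v,v'\in\mathcal V.\tag{5}$$
Applied with accuracy $\varepsilon/3$ to the normalized differences $\phi(\pi)-\phi(\sigma)$, this and Lemma 5 prove the last sentence of Assertion (i). The efficient decoder needs more. From now on, $\eta$ and $m$ are as in section 4.1.

**Lemma 6** *With probability at least $1/2$ over $A$, the following hold for all $\sigma,\pi\in\mathfrak S_K$, where $v=\phi(\pi)-\phi(\sigma)$:*

*(a) $|\langle z,v\rangle|\le\Lambda\|z\|_\sigma\|v\|$ for every $z\in\mathcal F$;*

*(b) $\Lambda\|v-A^\top Av\|_\sigma\le t\|v\|$;*

*(c) $\big|\|Av\|^2-\|v\|^2\big|\le\eta\|v\|^2$.*

*Proof.* (a) The block $-v_I$ has entries $\mathbb I\{\pi(i)>\pi(j)\}$. Any $a\times a'$ matrix of this form has nuclear norm at most $\ell\sqrt{aa'}$, by the classical dyadic decomposition. Namely, classify its ones by the first binary digit at which $\pi(i)-1$ and $\pi(j)-1$ differ. Each of the $\ell$ classes consists of rectangles with disjoint rows and disjoint columns, so its nuclear norm is at most $\sqrt{aa'}$ by Cauchy–Schwarz.

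The rows of $v_I$ have nested supports, of sizes $\lambda_1\ge\lambda_2\ge\cdots$ after reordering. The rows numbered in $[2^s,2^{s+1})$ occupy $\lambda_{2^s}$ columns. There are at most $\ell$ such groups, and $\sum_s2^s\lambda_{2^s}\le2\sum_i\lambda_i=2\|v_I\|^2$. Hence
$$\|v_I\|_*\le\ell\sum_s\sqrt{2^s\lambda_{2^s}}\le\Lambda\|v_I\|.$$
Now use $|\langle z,v\rangle|\le\sum_I\|z_I\|_{op}\|v_I\|_*$ and Cauchy–Schwarz.

(b), (c) Fix $\sigma$. Consider the unit vectors of $\mathcal F$ with blocks $\omega_Ix_Iy_I^\top$, where $x_I,y_I$ range over $1/4$-nets of the unit spheres of $\mathbb R^{I^-},\mathbb R^{I^+}$, and $\omega$ ranges over a $1/2$-net of the unit sphere of $\mathbb R^{K-1}$. Since $\sum_I\#I\le K\ell$, this gives a set $\mathcal V_\sigma$ of size at most $5^K9^{K\ell}$. The standard net estimates lose a factor 2 in each operator norm and a factor 2 for $\omega$, so
$$\|z\|_\sigma\le4\max_{v'\in\mathcal V_\sigma}\langle z,v'\rangle.$$
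Apply (5) to the union of all the $\mathcal V_\sigma$ and all the normalized differences. This set has size $e^{O(K\log K)}$. We obtain (c), and also (b) since $4\Lambda\eta=t$. ∎

*Proof of Assertion (i).* Fix $A$ as in Lemma 6. Let $\mu=\phi(p)$ and $e_0=h-A\mu$, so that $L=L_\mu$ and $\|e_0\|=\delta$. Consider one iteration, starting at $\sigma$. We have
$$w(\mu,e_0)=(\mathrm{Id}-A^\top A)\,\mathbb E[\phi(Y)-\phi(\sigma)].$$
By (b) and Jensen's inequality, $\Lambda\|w(\mu,e_0)\|_\sigma\le t\sqrt{L(\sigma)}$. Therefore both $(\mu,e_0)$ and the computed pair $(\nu,e)$ satisfy
$$J\le\beta^2:=2t^2L(\sigma)+\delta^2+t^2 .$$
Since $\nu-\mu=w(\nu,e)-w(\mu,e_0)-A^\top(e-e_0)$, parts (a) and (c) give, for every $\pi$,
$$|\langle\nu-\mu,\phi(\pi)-\phi(\sigma)\rangle|\le(2\beta+2\beta\sqrt{1+\eta})\sqrt{\Delta_\tau(\pi,\sigma)}\le5\beta\sqrt{\Delta_\tau(\pi,\sigma)}.\tag{6}$$
Also $L_\nu(\sigma^+)\le L_\nu(\sigma^*)+t^2L_\nu(\sigma)\le L_\nu(\sigma^*)+\beta^2$.

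Let $x$ and $x^+$ be the regrets of $\sigma$ and $\sigma^+$. Use (1), then (6) at $\pi=\sigma^+$ and $\pi=\sigma^*$, and the triangle inequality $\Delta_\tau(\pi,\sigma)\le L(\pi)+L(\sigma)$. This yields
$$x^+\le\beta^2+20\beta\sqrt{2L^*+x+x^+}\le\frac{x+x^+}5+30\beta\sqrt{L^*}+501\beta^2 .$$
Substituting $\beta$ gives $x^+\le x/4+Ct(L^*+x+1)+C\delta\sqrt{L^*}+C\delta^2$. For small enough $c_0$,
$$x^+\le x/2+C\big(t(L^*+1)+\delta\sqrt{L^*}+\delta^2\big).$$
The initial regret is at most $K^2$, so the final regret $\hat x$ satisfies
$$\hat x\le C\big(t(L^*+1)+\delta\sqrt{L^*}+\delta^2\big).$$
If $\hat x=0$, then (4) holds. Otherwise $1\le\Delta_\tau(d(h),\sigma^*)\le2L^*+\hat x$, so $t(L^*+1)\le3tL^*+t\hat x$. Absorbing the term in $\hat x$ proves (4) for small enough $c_0$. The running time was established in section 5.2. ∎

### 7.2 Proof of Theorem 2

Let $\alpha$ be the supremum over $p$ of the regret of $d(\psi(p))$ under $p$. Taking $Y\sim p$ independent of $X$, it suffices to bound $\alpha$ from below.

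Let $n$ be the power of two in $(K/4,K/2]$, and put $r=m+1$ and $k=\lceil20r/n\rceil$. The hypotheses give
$$n\ge8,\qquad20r\le n^2,\qquad k\le n,\qquad k\le C(K+m)/K.$$
Set $\theta=64\alpha/n^2$ for Kendall's loss and $\theta=8\alpha/n$ for the Hamming loss. In both cases $\theta\le C\alpha/\Delta_{\max}$. It is thus enough to prove
$$\theta\ge\frac1{8k}\qquad\text{and}\qquad\theta\ge\frac c{\sqrt k\,\log^bn}.\tag{7}$$

#### From a decoder to a low-rank approximation

We use two simple facts.

*Duality.* Let $f$ be a real function on a set of rankings. Suppose $|f(p)-f(q)|\le2a$ for all distributions $p,q$ on this set with $\psi(p)=\psi(q)$. Then $f$ is uniformly within $a$ of an affine function of $\psi$. Indeed, its distance to these functions is the largest integral of $f$ against a signed measure of $\ell_1$ norm one that annihilates them, and any such measure has the form $(p-q)/2$.

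*Extension.* Suppose the inner product on a finite set of vectors is within $a$ of a function $B$ of rank at most $r$. Fix a representation $z=\sum c_vv$ of each vector in their span, and put $B(z,z')=\sum c_vc'_{v'}B(v,v')$. The rank is still at most $r$, and the error is at most $a\sum|c_v|\sum|c'_{v'}|$.

For a square matrix $\xi$, let $N(\xi)$ be the largest $\ell_1$ norm of a row or column. By the Birkhoff–von Neumann theorem, the unit ball of $N$ is the convex hull of the signed permutation matrices.

**Lemma 7** *There is a function $B$ of rank at most $r$ with the following property.*

*(a) For Kendall's loss, and all $u,v,x,y\in\{\pm1\}^n$,*
$$|\langle u,x\rangle\langle v,y\rangle-B((u,v),(x,y))|\le\theta n^2.$$

*(b) For the Hamming loss, and all $\zeta,\xi\in\mathbb R^{n\times n}$,*
$$|\langle\zeta,\xi\rangle-B(\zeta,\xi)|\le\theta n\,N(\zeta)N(\xi).$$

*Proof.* (a) Suppose $\psi(p)=\psi(q)$. Let $\bar p$ be the image of $(p+q)/2$ under reversal of rankings. The distributions $(p+\bar p)/2$ and $(q+\bar p)/2$ receive the same prediction. Their $\phi$-means are $\pm z$, where $z=(\phi(p)-\phi(q))/4$. By (1) and reversal symmetry, the two regrets sum to $4\max_\sigma|\langle z,\phi(\sigma)\rangle|$. Hence $|\langle\phi(\sigma),\phi(p)-\phi(q)\rangle|\le2\alpha$ for all $\sigma$. By duality, $\langle\phi(\sigma),\phi(\pi)\rangle$ is within $\alpha$ of a function of rank at most $r$.

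Fix two disjoint groups of $n$ items, and view $uv^\top$ as an element of $\mathcal F$ supported on the pairs between them. It is a signed sum of four indicators of rectangles $S\times S'$. Each indicator is a difference $\phi(\sigma)-\phi(\sigma')$: let $\sigma$ list $S$, then $S'$, then the other items, and let $\sigma'$ exchange the first two blocks. So $uv^\top$ has a representation with coefficients of $\ell_1$ norm at most 8. Extension gives error $64\alpha$.

(b) Name $2n$ of the items $(i,s)$ and $2n$ of the positions $(j,s)$, with $i,j\le n$ and $s=\pm1$. A signed permutation matrix $\xi$ defines the ranking that sends $(i,s)$ to $(j,s\xi_{ij})$ when $\xi_{ij}\ne0$. The other items keep fixed positions.

Let $p,q$ be distributions on these matrices with $\psi(p)=\psi(q)$, and with means $W_p,W_q$. Let $\bar p$ be the image of $(p+q)/2$ under negation. Fix a signed permutation matrix $\zeta$, and let $p_\zeta$ be uniform on $\{\zeta,-\zeta\}$. The distributions
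$$\tfrac18p+\tfrac18\bar p+\tfrac34p_\zeta\qquad\text{and}\qquad\tfrac18q+\tfrac18\bar p+\tfrac34p_\zeta$$
receive the same prediction. Their means are $\pm z$, where $z=(W_p-W_q)/16$.

Suppose $\zeta_{ij}\neq0$. Under either distribution, item $(i,s)$ takes each of the positions $(j,\pm1)$ with probability at least $3/8$, and any other position with probability at most $1/4$. The probability of $(j,s)$ minus that of $(j,-s)$ is $z_{ij}$ under the first distribution and $-z_{ij}$ under the second. Thus, in each case, some permutation gives every item a most likely position, and the regret is the sum of the items' probability shortfalls.

Whatever position is predicted for $(i,s)$, its two shortfalls sum to at least $|z_{ij}|$. Summing over items gives $2|\langle\zeta,z\rangle|\le2\alpha$, that is, $|\langle\zeta,W_p-W_q\rangle|\le16\alpha$. Duality gives error $8\alpha$ on signed permutation matrices, and extension gives (b). ∎

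#### The first bound in (7)

Let $h_1,\dots,h_k$ be distinct rows of a Hadamard matrix of order $n$. In Lemma 7(a), take $v=h_j$ and $y=h_{j'}$. In Lemma 7(b), place $u$ and $x$ on the $j$th and $j'$th cyclic diagonals. In both cases, the function
$$((j,u),(j',x))\mapsto\mathbb I\{j=j'\}\langle u,x\rangle/n$$
is within $\theta$ of a function of rank at most $r$. Averaging $k$ columns, we find a space of dimension at most $r$ that approximates within $\theta$ every function
$$f_Z(j,u)=\langle u,Z_j\rangle/(kn),\qquad Z\in\{\pm1\}^{k\times n}.$$

By the Gilbert–Varshamov bound, there are at least $e^{kn/8}$ matrices $Z$ that pairwise differ in at least $kn/4$ entries. The corresponding $f_Z$ have supremum norm at most $1/k$ and are $1/(2k)$-separated in that norm. If $\theta\le1/(8k)$, their approximants have norm at most $9/(8k)$ and are $1/(4k)$-separated. Comparing volumes gives $e^{kn/8}\le10^r$, contrary to $kn\ge20r$.

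#### Linearizing a bounded function of low rank

The function $B$ in Lemma 7 may depend on its arguments in any way. The next two lemmas extract its linear part at a logarithmic cost. They are a form of Pisier's argument.

**Lemma 8** *Let $F(\rho)=\sum_{j\ge0}c_j\rho^j$ satisfy $|F|\le M$ on $[-\frac12,\frac12]$ and $|c_j|\le RM$ for all $j$, where $R\ge2$. Then $|c_1|\le CM\log R$ and $|c_2|\le CM\log^2R$.*

*Proof.* The truncation of $F$ at degree $\lceil\log_2R\rceil+1$ is bounded by $2M$ on $[-\frac12,\frac12]$. Apply Bernstein's inequality for polynomials to it, and then to its derivative on $[-\frac14,\frac14]$. ∎

If a finite matrix $\kappa$ has rank at most $R$ and entries bounded by $a$, an Auerbach basis of its column space under the supremum norm gives
$$\kappa(u,x)=\sum_{s\le R}f_s(u)g_s(x),\qquad|f_s|\le1,\quad|g_s|\le a,\tag{8}$$
with each $f_s$ in the column space.

**Lemma 9** *Let $u,x$ be independent uniform sign vectors. If $|\kappa(u,x)|\le a$ and $\kappa$ has rank at most $R$, where $R\ge2$, then*
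$$\|\mathbb E[\kappa(u,x)\,ux^\top]\|_*\le Ca\log R.$$

*Proof.* Adding dummy coordinates, assume that $u$ and $x$ have the same length. Let $O$ be orthogonal, and let $U,U^\rho$ be $\rho$-correlated standard Gaussian vectors. The function $F(\rho)=\mathbb E\,\kappa(\operatorname{sign}U,\operatorname{sign}(OU^\rho))$ is bounded by $a$. Expand the factors in (8) in Hermite polynomials. The terms of degree $j$ contribute $c_j\rho^j$, where $|c_j|\le Ra$ by Cauchy–Schwarz, and
$$c_1=\tfrac2\pi\operatorname{tr}\big(O\,\mathbb E[\kappa(u,x)ux^\top]\big).$$
Apply Lemma 8 and maximize over $O$. ∎

#### The second bound in (7) for Kendall's loss

Let $\kappa=\langle u,x\rangle\langle v,y\rangle-B$ and $a=\theta n^2$. Then $|\kappa|\le a$ and $\kappa$ has rank at most $2n^2$. With independent uniform sign vectors, define the tensor
$$T_{iji'j'}=\mathbb E[\kappa\,u_iv_jx_{i'}y_{j'}].$$
As a matrix with rows $(i,j)$ and columns $(i',j')$, it equals $\mathrm{Id}-B_1$, where $B_1$ has rank at most $r$.

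For a tensor $S$ with four indices and $G\subset\{1,2,3,4\}$, the *flattening* $[G]$ is the matrix whose rows carry the indices in $G$ and whose columns carry the others. Write $\|S\|_{[G]}$ for its operator norm.

**Lemma 10** *With $\gamma=Ca\log^2n$:*

*(a) $|\operatorname{tr}((\Pi_1\otimes\Pi_2)T)|\le\gamma$ for all orthogonal projections $\Pi_1,\Pi_2$ on $\mathbb R^n$;*

*(b) $|\langle S,T\rangle|\le\gamma\max\{\|S\|_{[1]},\|S\|_{[2]},\|S\|_{[3]},\|S\|_{[4]},\|S\|_{[12]}\}$ for all $S$.*

*Proof.* Put $M(v,y)=\mathbb E_{u,x}[\kappa\,ux^\top]$. Lemma 9 gives $\|M(v,y)\|_*\le Ca\log n$ for every $v,y$.

(a) The function $(v,y)\mapsto\langle\Pi_1,M(v,y)\rangle$ is bounded by $Ca\log n$. Each rank-one term of $\kappa$ contributes rank at most $n$ to it, so its rank is at most $2n^3$. Apply Lemma 9 to this function and pair the result with $\Pi_2$.

(b) Let $S(v,y)_{ii'}=\sum_{j,j'}S_{iji'j'}v_jy_{j'}$. Then
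$$|\langle S,T\rangle|=|\mathbb E\langle S(v,y),M(v,y)\rangle|\le Ca\log n\;\mathbb E\|S(v,y)\|_{op}.$$
The noncommutative Khintchine inequality (Tropp, 2015, Theorem 4.1.1) states, for $d_1\times d_2$ matrices $H_j$, that
$$\mathbb E\Big\|\sum v_jH_j\Big\|_{op}\le C\sqrt{\log(d_1+d_2)}\,\max\Big\{\Big\|\sum H_jH_j^\top\Big\|_{op},\Big\|\sum H_j^\top H_j\Big\|_{op}\Big\}^{1/2}.$$
The two square roots on the right are the norms of the matrices obtained by attaching the index $j$ to the columns or to the rows. Applying the inequality in $v$ and then in $y$ gives
$$|\langle S,T\rangle|\le Ca\log^2n\,\max\{\|S\|_{[1]},\|S\|_{[3]},\|S\|_{[12]},\|S\|_{[14]}\}.\tag{9}$$
Exchanging the roles of $x$ and $y$ gives
$$|\langle S,T\rangle|\le Ca\log^2n\,\max\{\|S\|_{[1]},\|S\|_{[4]},\|S\|_{[12]},\|S\|_{[13]}\}.\tag{10}$$

Each bound contains one flattening that is absent from (b). We split $S$ so that one bound applies to each part. Assume that the maximum in (b) is 1. The singular value decomposition of the flattening $[13]$ reads
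$$S_{iji'j'}=\sum_s\lambda_s(F_s)_{ii'}(G_s)_{jj'},$$
with $(F_s)$ and $(G_s)$ orthonormal families of matrices. The squared norms of the four single-index flattenings are the operator norms of
$$\sum\lambda_s^2F_sF_s^\top,\quad\sum\lambda_s^2G_sG_s^\top,\quad\sum\lambda_s^2F_s^\top F_s,\quad\sum\lambda_s^2G_s^\top G_s.$$
They cannot increase when terms are dropped. Let $S'$ collect the terms with $\lambda_s>1$, and let $S''=S-S'$. The matrix Cauchy–Schwarz inequality gives
$$\|S'\|_{[12]}=\Big\|\sum_{\lambda_s>1}\lambda_sF_s\otimes G_s\Big\|_{op}\le\Big\|\sum_{\lambda_s>1}\lambda_s^2F_sF_s^\top\Big\|_{op}^{1/2}\Big\|\sum_{\lambda_s>1}G_s^\top G_s\Big\|_{op}^{1/2}\le1.$$
Replacing $G_s$ by $G_s^\top$ shows that $\|S'\|_{[14]}\le1$. Moreover $\|S''\|_{[13]}\le1$ and $\|S''\|_{[12]}\le2$. Apply (9) to $S'$ and (10) to $S''$. ∎

By duality of norms, Lemma 10(b) gives a decomposition $T=T_0+T_1+\dots+T_4$. Here $T_0$ has nuclear norm at most $\gamma$ in the flattening $[12]$, and for $1\le j\le4$, $T_j$ has nuclear norm at most $\gamma$ in the flattening $[j]$.

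Let $V_j\subset\mathbb R^n$ be spanned by the top $n/8$ left singular vectors of $T_j$ in that flattening. The remaining singular values are at most $8\gamma/n$ and sum to at most $\gamma$, so their squares sum to at most $8\gamma^2/n$. Let $\Pi_1$ project onto $(V_1+V_3)^\perp$, let $\Pi_2$ project onto $(V_2+V_4)^\perp$, and put $\Pi=\Pi_1\otimes\Pi_2$. Viewing all tensors in the flattening $[12]$, we have
$$\operatorname{tr}\Pi\ge\tfrac9{16}n^2,\qquad\|\Pi T_j\Pi\|\le\gamma\sqrt{8/n}\quad(1\le j\le4).$$

Let $Q$ be the orthogonal projection onto the range of $\Pi B_1\Pi$. Its rank is at most $r\le n^2/20$, and $(\Pi-Q)\Pi B_1\Pi=0$. Since $\Pi T\Pi=\Pi-\Pi B_1\Pi$,
$$\frac{n^2}2\le\operatorname{tr}(\Pi-Q)=\operatorname{tr}(\Pi T)-\sum_{j=0}^4\operatorname{tr}(Q\Pi T_j\Pi)\le2\gamma+4\gamma\sqrt{8r/n}\le C\theta n^2\sqrt k\log^2n .$$
This proves (7) with $b=2$.

#### The second bound in (7) for the Hamming loss

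Let $\Gamma$ be the union of $k$ cyclic diagonals of an $n\times n$ array. Let $\zeta,\xi$ be independent matrices supported on $\Gamma$, with independent entries equal to $\pm1$ with probability $1/(2k)$ each and to $0$ otherwise. Each row or column has a $\mathrm{Binomial}(k,1/k)$ number $Z$ of nonzero entries, and $\mathbb Ee^Z\le e^{e-1}$. A union bound gives
$$\mathbb EN(\zeta)^2\le C\log^2n.\tag{11}$$

Put $\kappa=\langle\zeta,\xi\rangle-B$ and $a=\theta n$. Replacing $B$ by $(B(\zeta,\xi)-B(-\zeta,\xi))/2$ preserves Lemma 7(b), so we may assume that $\kappa$ is odd in $\zeta$. Its rank is at most $2n^2$. Regard $\zeta,\xi$ as vectors of $\mathbb R^\Gamma$. Then
$$T:=k^2\,\mathbb E[\kappa(\zeta,\xi)\,\zeta\xi^\top]=\mathrm{Id}-B_1,\qquad\operatorname{rank}B_1\le r.$$
Let $Q$ be the orthogonal projection onto the orthogonal complement of the range of $B_1$. We have
$$\langle Q,T\rangle=\operatorname{tr}Q\ge kn/2.\tag{12}$$
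Write $Q=Q'+Q''$, where $Q'$ keeps the entries of absolute value above $k^{-1/2}$. The rows and columns of $Q$ have Euclidean norm at most 1. Hence $N(Q')\le\sqrt k$, and $\|Q''\|_{op}\le1+N(Q')\le2\sqrt k$.

*Large entries.* Let $O$ be a signed permutation matrix on $\mathbb R^\Gamma$. For $\rho\in[0,1]$, obtain $\zeta^\rho$ from $\zeta$ by independently keeping each entry with probability $\rho$ and resampling it otherwise. Then $O^\top\zeta^\rho$ has the law of $\zeta$. By Cauchy–Schwarz,
$$F(\rho)=\mathbb E\,\kappa(\zeta,O^\top\zeta^\rho)\quad\text{satisfies}\quad|F|\le M:=a\,\mathbb EN(\zeta)^2 .$$
Apply (8) to $\kappa(\zeta,\xi)/(N(\zeta)N(\xi))$, with the convention $0/0=0$. This writes $\kappa$ as a sum of at most $2n^2$ products $f_s(\zeta)g_s(\xi)$, with $f_s$ odd, $|f_s|\le N$ and $|g_s|\le aN$. Resampling multiplies the Hoeffding component of order $j$ by $\rho^j$. So $F$ is a polynomial whose coefficients are at most $2n^2M$ in absolute value.

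Since $f_s$ is odd, its component of order one is $k\sum_{\omega\in\Gamma}\mathbb E[f_s\zeta_\omega]\,\zeta_\omega$. The linear coefficient of $F$ is therefore $\langle O,T\rangle/k$. Lemma 8 applied to $F(\rho^2)$, together with (11), gives $|\langle O,T\rangle|\le Cka\log^4n$. As $Q'/\sqrt k$ is a convex combination of such matrices $O$,
$$|\langle Q',T\rangle|\le Ck^{3/2}a\log^4n.\tag{13}$$

*Small entries.* Condition on the supports $\Omega,\Omega'$ of $\zeta,\xi$. This fixes $N(\zeta)$ and $N(\xi)$ and leaves uniform signs. By Lemma 9,
$$|\langle Q'',T\rangle|\le Ck^2a\log n\;\mathbb E\big[N(\zeta)N(\xi)\|Q''_{\Omega,\Omega'}\|_{op}\big].$$
We use the random submatrix estimate of Tropp (2015, section 5.2.2). Let $H$ be a $D\times D$ matrix, $D\ge2$, whose rows and columns have Euclidean norm at most 1. If each row and each column is kept independently with probability $q$, the expected squared operator norm of the submatrix is at most
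$$C\big(q^2\|H\|_{op}^2+q\log D+\max_{i,j}H_{ij}^2\,\log^2D\big).$$
With $H=Q''$, $q=1/k$ and $D=kn\le n^2$, this is at most $Ck^{-1}\log^2n$. Cauchy–Schwarz and (11) now give
$$|\langle Q'',T\rangle|\le Ck^{3/2}a\log^4n.\tag{14}$$

Combining (12), (13) and (14), we get $kn/2\le Ck^{3/2}\theta n\log^4n$. This is (7) with $b=4$, and Theorem 2 is proved. ∎

## References

- D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.
- N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.
- T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.
- L. Brogat-Motte, A. Rudi, C. Brouard, J. Rousu, F. d'Alché-Buc. Learning output embeddings in structured prediction. arXiv:2007.14703, 2020.
- V. Cabannes, A. Rudi, F. Bach. Fast rates in structured prediction. arXiv:2102.00760, 2021.
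- A. Chakrabarti, P. Ghosh, A. McGregor, S. Vorotnikova. Vertex ordering problems in directed graph streams. *SODA*, 2020.
- C. Ciliberto, A. Rudi, L. Rosasco. A consistent regularization approach for structured prediction. arXiv:1605.07588, 2016.
- D. Coppersmith, L. Fleischer, A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *SODA*, 2006.
- T. El Ahmad, L. Brogat-Motte, P. Laforgue, F. d'Alché-Buc. Sketch in, sketch out: accelerating both learning and inference for structured prediction with kernels. arXiv:2302.10128, 2023.
- U. Haagerup, G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.*, 1993.
- D. Hsu, S. Kakade, J. Langford, T. Zhang. Multi-label prediction via compressed sensing. *NIPS*, 2009.
- C. Kenyon-Mathieu, W. Schudy. How to rank with few errors. *STOC*, 2007.
- A. Korba, A. Garcia, F. d'Alché-Buc. A structured prediction approach for label ranking. arXiv:1807.02374, 2018.
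- A. Nowak-Vila, F. Bach, A. Rudi. Sharp analysis of learning with discrete losses. *AISTATS*, 2019.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- J. Zhang, C. Scott. Label embedding via low-coherence matrices. *TMLR*, 2025.
- M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.
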